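# Cellwise Splitting: The Worst-Case Number of Candidate Parent Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

Shikuri's QUBO formulation of Bayesian network structure learning writes each candidate parent set as a union of two subsets and spends one bit per subset. Counting pairs shows that $\lambda$ parent sets need at least $\sqrt{2\lambda}-\frac12$ subsets. We ask how far this bound can be improved in the worst case, where all sets of at most $m$ out of $n\ge m^2$ variables are candidates. For even $m$, we prove that it is attained up to an absolute constant, and that $20\sqrt{2\lambda}$ subsets suffice once $m$ is large. In this range, the result answers a question of Erdős on 2-bases up to a constant factor. It also determines the worst-case size of quadratizations of degree-$m$ polynomials up to a constant independent of $m$. For odd $m$, there is a threshold. For each fixed $\varepsilon>0$, the bound is attained up to a constant when $m^2\le n\le 2^{(1-\varepsilon)m}$, and it is too small by a factor exponential in $m$ when $n\ge 2^{(1+\varepsilon)m}$.

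## 1 Introduction

Score-based learning of a Bayesian network selects a parent set for every variable, so that the resulting graph is acyclic and the total score is maximal. O'Gorman et al. (2015) expressed this task as quadratic unconstrained binary optimization (QUBO), the input format of annealing machines. These machines hold a limited number of bits, so the size of the formulation decides which instances they can accept.

Shikuri (2025) reduced the size by assigning bits to *candidate parent subsets*. A parent set is selected by switching on at most two subsets whose union it is, and an integer program finds a smallest suitable family. The paper also gives a counting bound: $J$ bits represent at most $J(J+1)/2$ sets. It does not determine how close the optimum is to this bound.

When all sets of at most $m$ out of $n$ variables must be represented, this is the 2-base problem of Erdős. The counting bound is exact for $m=2$. Füredi and Katona (2006) solved the case $m=4$, where the ratio of the optimum to the bound tends to $\sqrt3$. Ellis and Sudakov (2011) treated $m=n$ with disjoint unions. Anthony et al. (2017) used such families, under the name of pairwise covers, to show that quadratization takes order $n^{m/2}$ variables for each fixed even degree $m$. Their constants depend on $m$.

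The dependence on $m$ is substantial. Taking all sets of size at most $m/2$ exceeds the counting bound by a factor of order $2^{m/2}m^{-1/4}$. An elementary halving argument, recalled in Section 5, lowers the factor to $O(m^{3/4})$. A bounded factor requires that every $m$-set has a representation while the average $m$-set has only $O(1)$ of them. We know of no earlier construction with this property.

In this study, we give such a construction for all even $m$ and all $n\ge m^2$. For odd $m$, we show that the counting bound stops being tight at $n=2^{(1+o(1))m}$.

Two ideas come from work on Turán systems. We pass from a bounded ground set to an arbitrary one by the blow-up method of Frankl and Rödl (1985). From Pikhurko (2025) we take the idea that a configuration missed by a random cover is rare, so that sets containing it are cheap to add. His constant-factor theorem concerns covering a set by one subset that omits a bounded number of points. Here half of the points are omitted, and the omitted half must lie in a sparse family too. We handle this by sampling separately on a few cells and moving a failed cell entirely into one half.

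## 2 Preliminary

We write $[n]=\{1,\dots,n\}$. Appendix A lists the symbols, and Appendix B contains the proofs.

### 2.1 Candidate Parent Subsets

**Definition 2.1.** A *base* of a family $\mathcal F$ of nonempty sets is a family $\mathcal U$ of nonempty sets such that every $W\in\mathcal F$ equals $U\cup U'$ for some $U,U'\in\mathcal U$. We allow $U=U'$.

A parent set of size at most $m$ is a *candidate* if its local score exceeds that of each proper subset. The candidate parent subsets of vertex $i$ form a base of its nonempty candidates. If this base has $\mu_i$ members, Shikuri's QUBO has $\sum_i(\mu_i+1)+|\mathcal E|$ bits, where $\mathcal E$ is a set of vertex pairs used to encode an ordering.

Let $\mathcal F_{n,m}$ consist of the nonempty subsets of $[n]$ of size at most $m$. Put $\lambda=\lambda(n,m)=|\mathcal F_{n,m}|$, and let $\mu(n,m)$ be the smallest size of a base of $\mathcal F_{n,m}$. The counting bound $\mu(\mu+1)/2\ge\lambda$ gives

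$$\mu(n,m)\ge\sqrt{2\lambda}-\tfrac12. \tag{1}$$

Our bases satisfy a stronger condition.

**Definition 2.2.** A *split base* is a subfamily of $\mathcal F_{n,m}$ that contains all singletons and in which every set of size $2,\dots,m$ is a disjoint union of two members. Its smallest size is $\mu^*(n,m)$, so $\mu(n,m)\le\mu^*(n,m)$.

### 2.2 Quadratization

A *quadratization* of $f:\{0,1\}^n\to\mathbb R$ is a quadratic polynomial $g$ with $f(\mathbf p)=\min_{\mathbf q}g(\mathbf p,\mathbf q)$. Its size counts the bits of both $\mathbf p$ and $\mathbf q$.

A *decomposed quadratization* of size $J$ (Shikuri 2025) consists of an arbitrary decoder $g_1:\{0,1\}^J\to\{0,1\}^n$ and a quadratic polynomial $g_2$ such that

$$f(\mathbf p)=\min\{g_2(\mathbf q):g_1(\mathbf q)=\mathbf p\}.$$

A quadratization is the special case in which the decoder is a coordinate projection.

## 3 Cellwise Splitting

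We first treat sets of size exactly $m$. Put $a=\lfloor m/2\rfloor$ and $b=\lceil m/2\rceil$. The *density* $d(\mathcal A)$ of a family of $k$-subsets of $[n]$ is $|\mathcal A|/\binom nk$.

**Definition 3.1.** A pair of families $(\mathcal A,\mathcal B)$ *splits* a set if that set is a disjoint union $A\cup B$ with $A\in\mathcal A$ and $B\in\mathcal B$. A *splitting pair* on $[n]$ consists of a family of $a$-sets and a family of $b$-sets that together split every $m$-subset of $[n]$.

For $n\ge m^2$, we have

$$\binom nm\ge\frac{n^m}{m!}\Bigl(1-\frac{m(m-1)}{2n}\Bigr)\ge\frac{n^m}{2\,m!}. \tag{2}$$

Since $|\mathcal A||\mathcal B|\ge\binom nm$, every splitting pair then has $d(\mathcal A)\,d(\mathcal B)\binom ma\ge\frac12$. The main construction attains this trade-off up to a constant over an exponentially wide range of densities.

**Theorem 3.2.** For every $\varepsilon\in(0,\frac12]$ there is a constant $C_\varepsilon$ with the following property. Suppose that $n\ge m\ge2$ and

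$$\alpha\beta\binom ma=1,\qquad \alpha\ge\beta\ge2^{-(1-\varepsilon)m}.$$

Then some splitting pair on $[n]$ satisfies

$$\frac{d(\mathcal A)}{\alpha}+\frac{d(\mathcal B)}{\beta}\le C_\varepsilon. \tag{3}$$

For $\varepsilon=\frac12$ and all sufficiently large $m$, the right side can be taken to be $19$.

*Proof.* See Appendix B.3.

We call the left side of (3) the *cost* of the pair. The proof uses two lemmas.

**Lemma 3.3.** Form $\mathcal A$ and $\mathcal B$ by mutually independent inclusion decisions. Suppose that $Y$ has at least $D$ ordered partitions $(A,B)$ with $\Pr[A\in\mathcal A]\Pr[B\in\mathcal B]\ge z$. Then $Y$ is left unsplit with probability at most $e^{-zD}$.

*Proof.* See Appendix B.1.

**Lemma 3.4.** Let $m\ge4$ and $n,N\ge m$, and let $(\mathcal A,\mathcal B)$ be a splitting pair on $[N]$. There is a random splitting pair on $[n]$ with expected densities at most $d(\mathcal A)+\tau$ and $d(\mathcal B)+\tau$, where

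$$\tau=\frac{m^2}{N}+\frac{20\,m\ln N}{\binom ma}.$$

*Proof.* See Appendix B.2.

Lemma 3.4 lets us work on $N=2^{O(m)}$ points. Sampling halves independently at constant cost splits most $m$-sets but misses a constant fraction. These sets are hard to repair, because failure depends on the whole set and cannot be recognized from either half. Algorithm 1 makes failure depend on a part small enough to fit inside one half.

The points are divided into $s$ cells, where $s=3$ suffices for $\varepsilon=\frac12$. For a constant $\gamma$ slightly below $1/s$, a *trace* is a subset of one cell with between $\gamma m$ and $m$ points. An $m$-set is *spread* if it meets every cell in a trace.

> **Algorithm 1: Cellwise Splitting**
>
> 1. Divide $[N]$ into $s$ equal cells.
> 2. For each round $j=1,\dots,L$ and each cell $M$, perform rows 3–5. In round 1, use only one fixed cell $M$.
> 3. In every cell $P\ne M$, sample $A$-pieces and $B$-pieces so that each trace has $2^{j+2}$ splits in expectation. All $B$-pieces in $P$ have the same size.
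> 4. Add to $\mathcal B$ every union of one $B$-piece from each cell $P\ne M$.
> 5. Add to $\mathcal A$ every $a$-set formed from one $A$-piece in each cell $P\neq M$ and a subset of $M$. For $j\ge2$, require this subset to be a trace that failed in round $j-1$.
> 6. Add a small random family for the sets that are not spread.

The main rows work as follows.

**Row 3:** The size of the $B$-pieces is fixed. Whether a trace is split therefore does not depend on the rest of the $m$-set.

**Row 5:** Failed traces are very rare, so later rounds add little to $\mathcal A$. We use part of this saving to sample more $A$-pieces and fewer $B$-pieces. Both costs then form convergent series.

**Row 6:** A set that is not spread has many partitions into two halves that both have too few points in some cell. Such halves are exponentially rare.

## 4 Optimal Candidate Parent Subsets for Structure Learning

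Applying Theorem 3.2 to every size up to $m$ gives our main result.

**Theorem 4.1.** There is an absolute constant $C$ such that, for all even $m\ge2$ and all $n\ge m^2$,

$$\sqrt{2\lambda}-\tfrac12\le\mu(n,m)\le\mu^*(n,m)\le C\sqrt{2\lambda}.$$

For all sufficiently large even $m$, one can take $C=20$.

*Proof.* See Appendix B.4.

For odd $m$, there are about $n/b$ times as many $b$-sets as $a$-sets. Unequal densities compensate for this until $n$ is close to $2^m$.

**Theorem 4.2.** Let $m\ge3$ be odd and $n\ge m^2$. Put $\nu=\binom nb/\binom mb$.

- **(a)** If $\varepsilon\in(0,1)$ and $n\le2^{(1-\varepsilon)m}$, then $\mu^*(n,m)\le C'_\varepsilon\sqrt{2\lambda}$, where $C'_\varepsilon$ depends only on $\varepsilon$.
- **(b)** We have $\mu(n,m)\ge\nu\ge\sqrt{n/(m2^{m+2})}\,\sqrt{2\lambda}$.
- **(c)** We have $\mu^*(n,m)\le C'm^2\max\{\sqrt{2\lambda},\nu\}$ for an absolute constant $C'$.

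*Proof.* See Appendix B.5.

The first inequality in (b) is the standard bound for Turán systems, and (c) needs only one round of sampling. Part (a) is where cellwise splitting is used.

**Corollary 4.3.** Let $m\ge2$ be even, and consider networks on $n\ge m^2+1$ vertices. With smallest families of candidate parent subsets, the worst-case number of bits in Shikuri's QUBO, over all local scores, is $\Theta\bigl(n\sqrt{\lambda(n-1,m)}\bigr)$. Both implied constants are absolute.

*Proof.* See Appendix B.6.

The same families limit what a decoder can save on general polynomials.

**Corollary 4.4.** Let $m\ge2$ be even and $n\ge m^2$. Every polynomial of degree at most $m$ on $\{0,1\}^n$ has a quadratization of size at most $C\sqrt{2\lambda}$, with $C$ as in Theorem 4.1. For Lebesgue-almost every such polynomial, every decomposed quadratization has size at least $\sqrt{2\lambda}-\frac12$.

*Proof.* See Appendix B.7.

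In this range, arbitrary decoders thus improve the worst-case size by at most an absolute constant factor over the product substitutions of Rosenberg (1975).

## 5 Comparison of Constructions

**Settings.** Let $m=2r$, and let $n\ge m^2$ be even. We count the $r$-sets used to split all $m$-sets and divide by $\sqrt{n^m/m!}$, which is within a constant factor of the counting bound. The comparison is analytic.

**Baselines.** The first baseline takes every $r$-set. The second samples both families once on $4^m$ points, at density $2m\binom mr^{-1/2}$, and applies Lemmas 3.3 and 3.4.

The third is a folklore halving argument. Place the variables on a circle. Rotating a half-circle by one position changes the number of points it contains from a given $m$-set by at most one, so some half-circle contains exactly $r$ of them. It therefore suffices to take the $r$-sets lying in a half-circle. There are at most $n\binom{n/2-1}{r-1}\le m(n/2)^r/r!$ of these.

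| Construction | Ratio |
|---|---|
| All $r$-sets | $\Theta(2^{m/2}m^{-1/4})$ |
| One round of sampling | $O(m)$ |
| Halving on a circle | $O(m^{3/4})$ |
| Cellwise splitting | $O(1)$, and at most $19$ for large $m$ |

**Evaluation.** The elementary methods already remove the exponential loss. Cellwise splitting removes the remaining dependence on $m$. By (1) and Theorem 4.1, only the constant can be improved further.

## 6 Conclusion

For even $m$ and $n\ge m^2$, we determined the worst-case number of candidate parent subsets, and the worst-case size of quadratizations, up to absolute constants. For odd $m$ and $n\ge m^2$, we showed that the counting bound for candidate parent subsets ceases to be tight at $n=2^{(1+o(1))m}$.

**Limitations.** The bounds are tight for complete families of parent sets, and a sparse family can lie far above its own counting bound. The gain appears as $m$ grows, so we claim no improvement on Shikuri's benchmarks, which have $m\le4$. We have not computed how large $m$ must be for the constant $20$. For odd $m$ near or beyond the threshold, a gap of order $m^2$ remains.

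**Future Works.** It is open whether $\mu(n,m)/\sqrt{2\lambda}$ stays bounded for even $m$ when $n$ is much smaller than $m^2$. It is also open whether this ratio tends to $1$ when $n\to\infty$ and then $m\to\infty$ through even values.

## A Notations

| Notation | Description |
|---|---|
| $\lambda$ | number of nonempty subsets of $[n]$ of size at most $m$ |
| $\mu,\ \mu^*$ | smallest sizes of a base and of a split base |
| $a,\ b$ | $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ |
| $\alpha,\ \beta$ | target densities of the two families |
| $s,\ K,\ N$ | number of cells, cell size, and $N=sK$ |
| $t_j$ | expected number of splits of a trace in round $j$ |
| $w_j$ | expected cost on the $\mathcal B$ side for one choice of $M$ in round $j$ |
| $H$ | binary entropy function |
| $\Gamma_k$ | $\sqrt{n^k/k!}$ |

## B Proof

We repeatedly use the following fact. If $Z\ge0$ is a random variable and an event has probability at least $p>0$, then some outcome in that event has $Z\le\mathbb E[Z]/p$.

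### B.1 Proof of Lemma 3.3

Distinct ordered partitions of $Y$ have distinct first parts and distinct second parts. The events "$A\in\mathcal A$ and $B\in\mathcal B$" are therefore independent. All of them fail with probability at most $(1-z)^D\le e^{-zD}$. ∎

### B.2 Proof of Lemma 3.4

We first find a family $\mathcal T$ of $b$-subsets of $[N]$ such that every $(m-2)$-set contains a member. Include each $b$-set independently with probability $\min\{1,\,m\ln N/\binom{m-2}b\}$. The probability that some $(m-2)$-set contains no member is at most $N^{m-2}N^{-m}\le\frac12$. For $m\ge4$,

$$\binom{m-2}{b}=\frac{a(a-1)}{m(m-1)}\binom ma\ge\frac1{10}\binom ma.$$

Hence a suitable $\mathcal T$ exists with density at most $20m\ln N/\binom ma$.

Choose a uniformly random map $\phi:[n]\to[N]$. Let $\mathcal A'$ consist of the $a$-sets on which $\phi$ is not injective, together with those whose image lies in $\mathcal A$. Define $\mathcal B'$ in the same way from $b$-sets and $\mathcal B\cup\mathcal T$.

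On a fixed set of at most $m$ points, $\phi$ fails to be injective with probability at most $m^2/N$. Conditional on injectivity, the image is uniform. This proves the density bounds.

Now let $X$ be an $m$-subset of $[n]$. If $\phi$ is injective on $X$, pull back a split of $\phi(X)$. Otherwise, take distinct $x,x'\in X$ with the same image and put $Z=X\setminus\{x,x'\}$.

- If $\phi$ is injective on $Z$, choose a $b$-subset $B\subseteq Z$ with image in $\mathcal T$.
- If it is not, choose a $b$-subset $B\subseteq Z$ containing two points with the same image. This is possible because $2\le b\le m-2$.

In both cases $B\in\mathcal B'$. The set $X\setminus B$ contains $x$ and $x'$, so it lies in $\mathcal A'$. ∎

### B.3 Proof of Theorem 3.2

Taking all $a$-sets and all $b$-sets costs at most $2^{m+1}$. We may therefore assume that $m$ is large in terms of $\varepsilon$. Asymptotic notation in this proof refers to $m\to\infty$ with $\varepsilon$ fixed, and is uniform in $n,\alpha,\beta$. Since $\binom ma\ge2^m/(m+1)$, the hypotheses give

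$$\alpha\le(m+1)2^{-\varepsilon m},\qquad \beta\le\sqrt{m+1}\;2^{-m/2}. \tag{4}$$

**Step 1: Parameters.** Fix an integer $s\ge3$ with

$$\frac{s-1}{s}\,H\Bigl(\frac{s}{2(s-1)}\Bigr)>1-\varepsilon.$$

This is possible because the left side tends to $1$. For $\varepsilon=\frac12$ we take $s=3$, since $\frac23H(\frac34)>0.54$. By continuity, we can fix $\gamma$ with

$$\frac1{2(s-1)}<\gamma<\frac1s,\qquad (s-1)\,\gamma\, H\Bigl(\frac1{2(s-1)\gamma}\Bigr)>1-\varepsilon. \tag{5}$$

Let $K=4^m$ and $N=sK$, and divide $[N]$ into $s$ cells of size $K$. For each cell $M$, choose integers $b_{M,P}$, indexed by the cells $P\ne M$, that sum to $b$ and differ from one another by at most one. Thus $b_{M,P}=m/(2(s-1))+O(1)$.

The coefficient $\binom x{b_{M,P}}$ is nondecreasing in $x$. Stirling's formula, (5), and $\beta\ge2^{-(1-\varepsilon)m}$ therefore give a constant $c>0$ such that

$$\beta^{1/(s-1)}\binom{x}{b_{M,P}}\ge2^{cm}\qquad\text{for all integers }x\ge\gamma m. \tag{6}$$

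Let

$$\sigma=\prod_{P\ne M}\binom K{b_{M,P}}\Big/\binom Nb.$$

This number is at most $1$ and does not depend on $M$.

To bound $\sigma$ from below, note that the $b$-sets avoiding $M$ have at most $(b+1)^s$ different vectors of cell counts. By log-concavity of binomial coefficients, $(b_{M,P})_P$ is a most frequent vector. The fraction of $b$-sets avoiding $M$ is

$$\prod_{i=0}^{b-1}\frac{(s-1)K-i}{sK-i}\ge(3/5)^b.$$

Hence $\sigma\ge(b+1)^{-s}(3/5)^b$, and (4) yields $\beta/\sigma=o(1)$.

Define

$$t_j=2^{j+2},\qquad w_j=2^{7-4j},\qquad \rho_j=(w_j\beta/\sigma)^{1/(s-1)},$$

and let $L$ be the least index with $t_L\ge m^3$. For $1\le j\le L$, we have $w_j\le8$, and both $t_j$ and $1/w_j$ are bounded by a polynomial in $m$. From $\beta/\sigma=o(1)$, $\sigma\le1$, and (6), we obtain

$$\rho_j\le1,\qquad \rho_j\binom x{b_{M,P}}\ge t_j\quad\text{for all integers }x\ge\gamma m. \tag{7}$$

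**Step 2: Sampling.** One fixed cell is *active* in round 1, and all cells are active in rounds $2,\dots,L$. For each round $j$, each active cell $M$, and each cell $P\ne M$, sample two families of subsets of $P$.

- Each $b_{M,P}$-subset belongs to $\mathcal B_{j,M,P}$ with probability $\rho_j$.
- For each integer $x\in[\gamma m,m]$, each $(x-b_{M,P})$-subset belongs to $\mathcal A_{j,M,P}$ with probability $t_j\big/\bigl(\rho_j\binom x{b_{M,P}}\bigr)$.

All decisions are independent, and (7) shows that the probabilities are at most $1$.

Call a trace $Y\subseteq P$ *$j$-bad* if $(\mathcal A_{j,M,P},\mathcal B_{j,M,P})$ fails to split it for some cell $M\ne P$ active in round $j$. By Lemma 3.3,

$$\Pr[Y\text{ is }j\text{-bad}]\le(s-1)e^{-t_j}. \tag{8}$$

This event depends only on the decisions of round $j$.

For each cell $M$ active in round $j$, define two more families.

- $\mathcal B_{j,M}$ consists of the sets $B$ with $B\cap M=\emptyset$ and $B\cap P\in\mathcal B_{j,M,P}$ for all $P\ne M$. These sets have size $b$.
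- $\mathcal A_{j,M}$ consists of the $a$-sets $A$ with $A\cap P\in\mathcal A_{j,M,P}$ for all $P\ne M$. For $j\ge2$, we also require $A\cap M$ to be a $(j-1)$-bad trace.

Let $\mathcal A$ and $\mathcal B$ be the respective unions of these families.

**Step 3: Spread sets.** Let $X$ be a spread $m$-set, and suppose that none of its $s$ traces $X\cap P$ is $L$-bad. Let $j$ be the first round in which none of them is $j$-bad. If $j=1$, let $M$ be the active cell. Otherwise, choose $M$ so that $X\cap M$ is $(j-1)$-bad.

For every $P\ne M$, the trace $X\cap P$ is a disjoint union of some $A_P\in\mathcal A_{j,M,P}$ and some $B_P\in\mathcal B_{j,M,P}$. Then $B=\bigcup_P B_P$ lies in $\mathcal B_{j,M}$, and $X\setminus B$ lies in $\mathcal A_{j,M}$. So $X$ is split.

By (8), a given spread set is therefore left unsplit with probability at most $s^2e^{-m^3}$.

**Step 4: Expected cost.** Fix $j$ and $M$, and abbreviate $b_{M,P}$ to $b_P$. Independence gives

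$$\mathbb E|\mathcal B_{j,M}|=\prod_{P\ne M}\rho_j\binom K{b_P}=w_j\beta\binom Nb. \tag{9}$$

Put $\eta_1=1$, and $\eta_j=(s-1)e^{-t_{j-1}}$ for $j\ge2$. Classify the $a$-sets $A$ by the numbers $x_M=|A\cap M|$ and $x_P=|A\cap P|+b_P$, which sum to $m$. By (8) and the independence of different rounds,

$$\mathbb E|\mathcal A_{j,M}|\le\eta_j\sum_{\mathbf x}\binom K{x_M}\prod_{P\ne M}\binom K{x_P-b_P}\frac{t_j}{\rho_j\binom{x_P}{b_P}}.$$

Multiply this by the product in (9). The factors $\rho_j$ cancel, and

$$\binom K{x_P-b_P}\binom K{b_P}\Big/\binom{x_P}{b_P}\le\frac{K^{x_P}}{x_P!}.$$

The multinomial theorem now gives

$$\mathbb E|\mathcal A_{j,M}|\cdot\mathbb E|\mathcal B_{j,M}|\le\eta_jt_j^{s-1}\sum_{\mathbf x}\frac{K^{x_M}}{x_M!}\prod_{P\ne M}\frac{K^{x_P}}{x_P!}\le\eta_jt_j^{s-1}\frac{N^m}{m!}.$$

Since $m^2=o(N)$ and $\alpha\beta\binom ma=1$, we have $N^m/m!=(1+o(1))\,\alpha\beta\binom Na\binom Nb$. Dividing by (9), we obtain

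$$\frac{\mathbb E\,d(\mathcal A_{j,M})}{\alpha}\le(1+o(1))\frac{\eta_jt_j^{s-1}}{w_j},\qquad\frac{\mathbb E\,d(\mathcal B_{j,M})}{\beta}=w_j,$$

where the $o(1)$ term does not depend on $j$.

The total expected cost is therefore at most $(1+o(1))\Sigma_s$, where

$$\Sigma_s=w_1+\frac{t_1^{s-1}}{w_1}+s\sum_{j\ge2}\Bigl(w_j+\frac{(s-1)e^{-t_{j-1}}t_j^{s-1}}{w_j}\Bigr).$$

The series converges because $e^{-t_{j-1}}$ decreases doubly exponentially. For $s=3$,

$$\Sigma_3=16+\frac85+6\sum_{j\ge2}2^{6j-3}e^{-2^{j+1}}<18.7.$$

**Step 5: Sets that are not spread.** Call an $a$-set or a $b$-set *light* if it meets some cell in at most $\gamma m/2+1$ points.

We use Hoeffding's (1963) inequality for sampling without replacement. It states that a uniform $k$-subset of $[N]$ meets a given cell in at most $k/s-u$ points with probability at most $e^{-2u^2/k}$, for every $u>0$. Since $\gamma<1/s$, the light sets of either size have density $e^{-\Omega(m)}$.

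Using new independent decisions, add each light $a$-set to $\mathcal A$ with probability $m^3(m+1)^2\alpha$, and each light $b$-set to $\mathcal B$ with probability $\beta$. Both probabilities are at most $1$ by (4). The expected cost increases by $o(1)$.

Suppose that an $m$-set $X$ has $x=|X\cap M|<\gamma m$ for some cell $M$. Consider its partitions $(A,B)$ with $|A|=a$ and $|A\cap M|=\lfloor x/2\rfloor$. Both parts are light. The number of such partitions is

$$\binom x{\lfloor x/2\rfloor}\binom{m-x}{a-\lfloor x/2\rfloor}\ge\frac{2^m}{(m+1)^2}\ge\frac{\binom ma}{(m+1)^2},$$

because both factors are middle binomial coefficients. By Lemma 3.3, $X$ is left unsplit with probability at most $e^{-m^3}$.

**Step 6: Conclusion.** There are at most $N^m=e^{O(m^2)}$ sets of size $m$. By Steps 3 and 5, all of them are split with probability $1-o(1)$. Hence some splitting pair on $[N]$ has cost at most $\Sigma_s+o(1)$.

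Apply Lemma 3.4 to this pair. Here $\tau=O(m^2)/\binom ma=O(m^2)\alpha\beta$. The expected cost increases by at most

$$\frac\tau\alpha+\frac\tau\beta=O(m^2)(\alpha+\beta),$$

which is $o(1)$ by (4). So some splitting pair on $[n]$ has cost at most $\Sigma_s+o(1)$. For $\varepsilon=\frac12$ and large $m$, this is below $19$. ∎

### B.4 Proof of Theorem 4.1

The lower bound is (1). For $2\le k\le m$, let $\psi(k)$ be the smallest value of $|\mathcal A|+|\mathcal B|$ over splitting pairs for the $k$-subsets of $[n]$, and put $\psi(1)=n$. Then

$$\mu^*(n,m)\le\sum_{k=1}^m\psi(k).$$

Write $\Gamma_k=\sqrt{n^k/k!}$. For $m$ of either parity, $n\ge m^2$ and (2) give

$$\Gamma_m\le\sqrt{2\lambda},\qquad \Gamma_{k-1}\le m^{-1/2}\,\Gamma_k\quad(1\le k\le m). \tag{10}$$

Apply Theorem 3.2 to $k$-sets with

$$\alpha=\theta\binom k{\lfloor k/2\rfloor}^{-1/2},\qquad\beta=\theta^{-1}\binom k{\lfloor k/2\rfloor}^{-1/2}.$$

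Its hypotheses hold whenever $1\le\theta\le2^{(1/2-\varepsilon)k}$, and it gives

$$\psi(k)\le C_\varepsilon\max\Bigl\{\alpha\binom n{\lfloor k/2\rfloor},\ \beta\binom n{\lceil k/2\rceil}\Bigr\}.$$

We now use $\binom ni\le n^i/i!$. For even $k$, the choice $\theta=1$ gives $\psi(k)\le C_{1/2}\Gamma_k$. For odd $k\ge3$, we get

$$\psi(k)\le C_\varepsilon\,\Gamma_k\max\Bigl\{\theta\sqrt{\frac{k+1}{2n}},\ \frac1\theta\sqrt{\frac{2n}{k+1}}\Bigr\}. \tag{11}$$

With $\theta=1$, this reads $\psi(k)\le\sqrt2\,C_{1/2}\Gamma_{k+1}$. Also $\psi(1)=\sqrt2\,\Gamma_2$. Summing the geometric series from (10), we obtain

$$\sum_{k=1}^{\ell}\psi(k)=O(\Gamma_\ell)\qquad\text{for every even }\ell\le m, \tag{12}$$

with an absolute implied constant. Taking $\ell=m$ proves the first assertion.

Now let $m$ be large and even. We bound three contributions.

- Theorem 3.2 gives $\psi(m)\le19\Gamma_m$.
- Inequality (11), with $k=m-1$, $\theta=\sqrt m$, and $\varepsilon=\frac14$, gives $\psi(m-1)\le C_{1/4}\sqrt{2/m}\;\Gamma_m$.
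- By (12) and (10), all smaller sizes together contribute $O(\Gamma_m/m)$.

The total is at most $(19+O(m^{-1/2}))\Gamma_m\le20\sqrt{2\lambda}$. ∎

### B.5 Proof of Theorem 4.2

By (12), the sizes below $m$ contribute $O(\Gamma_{m-1})$ to a split base. For (a) and (c), it therefore suffices to bound $\psi(m)$.

**(a)** Take $\theta=\sqrt{n/b}$. Then $1\le\theta\le2^{(1/2-\varepsilon/2)m}$, so (11) gives $\psi(m)\le C_{\varepsilon/2}\Gamma_m$. Now use (10).

**(b)** Every $m$-set contains a member of the base with at least $b$ points. Each such member lies in at most $\binom{n-b}{a}$ sets of size $m$. Hence $\mu(n,m)\ge\binom nm/\binom{n-b}a=\nu$.

Next, $\binom nm\binom mb\le\binom na\binom nb$ implies

$$\frac{\nu^2}{\binom nm}\ge\frac{\binom nb}{\binom na\binom mb}=\frac{n-a}{b\binom mb}\ge\frac n{m2^m}.$$

For $k\le m$, we have $\binom n{k-1}/\binom nk\le m/(m^2-m+1)\le\frac12$. Thus $\lambda\le2\binom nm$, and (b) follows.

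**(c)** For bounded $m$, take all $a$-sets and all $b$-sets, which number $O(\nu)$. For large $m$, put

$$\alpha=\min\Bigl\{1,\ \sqrt{n/b}\,\binom ma^{-1/2}\Bigr\},\qquad\beta=\frac1{\alpha\binom ma}\le\binom ma^{-1/2}.$$

On $N=4^m$ points, sample $a$-sets with probability $\alpha$ and $b$-sets with probability $2m^2\beta\le1$. By Lemma 3.3, some $m$-set is left unsplit with probability at most $4^{m^2}e^{-2m^2}\le\frac12$. Hence there is a splitting pair on $[N]$ of cost $O(m^2)$.

Lemma 3.4 transfers this pair to $[n]$ at an additional cost of $O(m^2)(\alpha+\beta)=O(m^2)$. Therefore

$$\psi(m)=O(m^2)\max\Bigl\{\alpha\binom na,\ \beta\binom nb\Bigr\}.$$

The first entry is at most $\Gamma_m$. The second is at most $\Gamma_m$ if $\alpha<1$, and equals $\nu$ if $\alpha=1$. Together with (10), this proves (c). ∎

### B.6 Proof of Corollary 4.3

Each vertex has $n-1$ possible parents, so a smallest base of its candidates has $\mu_i\le\mu(n-1,m)$. Equality holds when local scores increase strictly under inclusion up to size $m$, because every such set is then a candidate. Theorem 4.1 bounds $\mu(n-1,m)$ from both sides. The remaining bits number $n+|\mathcal E|=O(n^2)$, which is $O\bigl(n\sqrt{\lambda(n-1,m)}\bigr)$ because $m\ge2$. ∎

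### B.7 Proof of Corollary 4.4

Take a smallest split base $\mathcal U$. Introduce a bit $q_U$ for each member, with $q_{\{i\}}=p_i$. For each set $W$ of size $2,\dots,m$, fix a split $W=W'\cup W''$ into members of $\mathcal U$, and replace the monomial $\prod_{i\in W}p_i$ by $q_{W'}q_{W''}$.

For each $U\in\mathcal U$ with $|U|\ge2$, add a multiple of Rosenberg's penalty

$$q_{U'}q_{U''}-2q_{U'}q_U-2q_{U''}q_U+3q_U.$$

It is zero when $q_U=q_{U'}q_{U''}$ and at least one otherwise. By induction on $|U|$, all penalties vanish exactly when $q_U=\prod_{i\in U}p_i$ for every $U$. A sufficiently large multiplier therefore gives a quadratization of size $\mu^*(n,m)$, and Theorem 4.1 applies.

For the lower bound, we adapt the dimension argument of Anthony et al. (2017). Suppose that $f$ has a decomposed quadratization of size $J$. Choosing a minimizer for each $\mathbf p$ gives a map $\chi:\{0,1\}^n\to\{0,1\}^J$ with $f=g_2\circ\chi$.

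For fixed $\chi$, the functions of this form span a space of dimension at most $1+J(J+1)/2$. The polynomials of degree at most $m$ form a space of dimension $1+\lambda$. There are only finitely many pairs $(J,\chi)$ with $J(J+1)/2<\lambda$, so the polynomials they represent lie in a finite union of proper subspaces. Every other polynomial requires $J(J+1)/2\ge\lambda$, and hence $J\ge\sqrt{2\lambda}-\frac12$. ∎
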